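# Markov State Abstractions of Worst-case Optimal Size for Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction simplifies off-policy evaluation (OPE) when the abstract states are few and still Markov. This paper determines how few they can be in the worst case. Let $C$ be the coverage coefficient of the data and $\varepsilon$ the tolerated violation of the Markov property. We obtain three results. (i) Every Markov decision process has an $\varepsilon$-Markov abstraction with $\exp(O(\log^2 C/\varepsilon))$ states per distinct action distribution of the target policy, whatever the number of ground states and the discount factor. Any maximizer of a size-penalized one-step mutual information is such an abstraction. It stays approximately Markov under every policy, and we bound the OPE error when it is learned from the evaluation data. (ii) The exponent $\log^2 C/\varepsilon$ is optimal in both parameters. (iii) Bisimulation, its time-reversed analogue, and every alternation of the two can require a tower of exponentials of height $\Omega(\log C/\varepsilon)$, however many iterations are used. This height is also tight.

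## 1 Introduction

**Motivation.** Off-policy evaluation (OPE) estimates the return of a target policy from data logged under another policy. In a large Markov decision process (MDP), one would like to merge states first and then run a tabular method. If the merged process is again an MDP, it can stand in for the original one: it predicts whole trajectories, and it can be used for planning.

Two conditions are commonly used to keep the Markov property. The forward condition, called model-irrelevance or bisimulation, asks that merged states predict the abstract future equally (Givan et al., 2003; Li et al., 2006). The backward condition asks the same of the abstract past (Allen et al., 2021). Hao et al. (2024) proposed to alternate them, in order to compress the state space as far as the Markov property allows. They left open how many iterations to use, and how the error in learning the abstraction affects OPE. Their proposal also raises a more basic question:

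> *How small can a Markov state abstraction be, and does alternating the two conditions come close to that size?*

A generic MDP has no exact compression, so we study approximate abstractions.

**Contributions.** We settle the worst-case form of this question, with matching bounds for both of its parts.

1. **A third route to the Markov property.** The forward condition asks that no feature of the ground state improve the abstract model. We prove that it suffices to check features with boundedly many values (Theorem 1). As a result, one penalized objective yields an $\varepsilon$-Markov abstraction whose size does not depend on the ground state space (Theorem 2). We also give a finite-sample OPE bound that includes the cost of learning the abstraction (Theorem 3).
2. **The optimal size.** The worst-case price of the Markov property is a factor of $\exp(\Theta(\log^2C/\varepsilon))$ in the number of states (Theorems 2 and 4).
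3. **The limit of iteration.** For chains of forward and backward steps with total loss $\varepsilon$, the worst-case size is a tower of height $\Theta(\log C/\varepsilon)$ (Theorem 5). The lower bound holds at every depth. It holds on an MDP that has an $\varepsilon$-Markov abstraction with only $C^2/\varepsilon$ states.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the abstraction and its guarantees, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related work

Our results connect OPE, state abstraction and graph regularity.

**Off-policy evaluation.** Pavse and Hanna (2023), Chaudhari et al. (2024) and Hao et al. (2024) analyze estimators on a given abstraction. Andersen and Zhao (2025) study the graphical selection of state variables. Jia et al. (2024) and Amortila et al. (2026) study how aggregation changes the relevant notion of coverage. These works do not bound the size of the smallest Markov abstraction.

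**State abstraction.** The closest work falls into three groups.

1. **Model-preserving abstractions.** The forward and backward conditions go back to the theory of lumpability (Kemeny and Snell, 1960). Dean et al. (1997) introduced an approximate form of bisimulation.
2. **Value-preserving abstractions.** Rounding a Q-function gives a number of states independent of the ground space (Abel et al., 2016; Hutter, 2016), but the abstract process need not be Markov.
3. **Information objectives.** Mutual information between consecutive abstract states is an established aggregation criterion (Deng et al., 2011). Entropy penalties appear in the deterministic information bottleneck (Strouse and Schwab, 2017). Rakelly et al. (2021) show that unconstrained maximizers of a forward information objective, which lose no predictive information, suffice for control.

Our objective belongs to the third group. What is new is the guarantee for its size-penalized maximizers, which do lose predictive information and need not be approximate bisimulations.

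**Regularity lemmas.** Partitions of exponential size that are stable under bounded refinement appear in Frieze and Kannan (1999) and in the intermediate regularity of Dwork et al. (2023). Tao (2006) uses entropy as the potential in such arguments. Kim et al. (2022) derive robustness to covariate shift from multicalibration. Theorem 1 combines these ideas with simulation of a channel by rejection sampling (Harsha et al., 2010; Li and El Gamal, 2018).

Tower lower bounds originate with Gowers (1997). The closest precedent for Theorem 5 is Garbe and Hladký (2024), who prove a tower of height $\Omega(\varepsilon^{-1/3})$ for degree-regular partitions of graphs. We borrow from these works the scheme of forcing one level of a hierarchy from the previous level. Our setting has a different error measure and a prescribed initial partition. In it, a new construction gives the optimal height in both $\varepsilon$ and $C$.

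## 3 Preliminaries

Section 3.1 describes the data, and Section 3.2 defines approximate Markov abstractions. Logarithms are natural. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance.

### 3.1 Data, policies and coverage

**Data.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. Given $(S_t,A_t)$, the reward $R_t\in\{0,1\}$ and the next state $S_{t+1}\sim\mathcal T(\cdot|S_t,A_t)$ are drawn independently of each other and of the past. A reward in $[0,1]$ can be replaced by a Bernoulli variable with the same mean, which changes no value. The data are $N$ independent trajectories of $T$ transitions each, with $S_1\sim\mu$ and $A_t\sim b(\cdot|S_t)$.

**Assumption 1 (Stationarity).** $\mu$ and $b$ are positive, and $\mu$ is stationary under $b$.

**Assumption 2 (Coverage).** For an integer $C\ge2$, we have $\mathcal T(s'|s,a)\le C\mu(s')$ and $b(a|s)\ge1/C$ for all $s,a,s'$.

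Assumption 1 is in force throughout. Assumption 2 is the coverage condition used by Munos (2003) and Xie and Jiang (2021). We assume neither mixing nor knowledge of $b$.

**Policy and value.** A policy $\nu$ may depend on the whole ground history. We write $\mathbb P^\nu$ and $\mathbb E^\nu$ for its law and expectation, starting from $\mu$. Quantities with no superscript refer to $b$. With $p(s,a)=\mu(s)b(a|s)$ and $\gamma\in(0,1)$, define
$$J(\nu)=\mathbb E^\nu\sum_{t\ge1}\gamma^{t-1}R_t,\qquad \kappa_\nu=\sup_{t,s,a}\frac{\mathbb P^\nu(S_t=s,A_t=a)}{p(s,a)}.$$
Under Assumption 2, $1\le\kappa_\nu\le C^2$. The target policy $\pi$ is stationary and Markov.

### 3.2 Approximate Markov state abstractions

An abstraction is a map $\phi$ on $\mathcal S$, and $|\phi|$ is its number of values. Let $\phi_\pi(s)=\pi(\cdot|s)$. We call $\phi$ *$\pi$-irrelevant* if $\phi_\pi$ is a function of $\phi$. When $\pi$ ignores the state, $|\phi_\pi|=1$ and this is no restriction. Write
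$$X_t=\phi(S_t),\qquad Y_t=(R_t,X_{t+1}),\qquad G_t=(X_j,A_j,R_j)_{j<t}.$$
The *abstract MDP* $\mathcal M_\phi$ starts from the law of $X_1$ and has the kernel seen in the data,
$$\mathcal T_\phi(y|x,a)=\mathbb P(Y_t=y|X_t=x,A_t=a).$$
Its values are denoted by $J_\phi$.

**Definition 1 (Markov defect).** The defect of $\phi$ under a policy $\nu$ is
$$\Delta^\nu(\phi)=\sup_{t\ge1}\ \mathbb E^\nu\,\mathrm{KL}\big(\mathbb P^\nu(Y_t\in\cdot\,|G_t,X_t,A_t)\,\big\|\,\mathcal T_\phi(\cdot|X_t,A_t)\big).$$
We call $\phi$ *$\varepsilon$-Markov* if $\Delta^b(\phi)\le\varepsilon$.

Since $\Delta^b(\phi)=\sup_tI(G_t;Y_t|X_t,A_t)$, zero defect under $b$ means that the abstract data are Markov.

This alone does not make OPE valid. Suppose the states are independent fair bits, $R_t=S_t$, and $A_t=S_t$ with probability $3/4$. The constant abstraction is $0$-Markov, yet it assigns mean reward $3/4$ to always playing action 1, whose true mean reward is $1/2$. Under Assumption 2, our upper bounds therefore control $\Delta^\nu$ for every $\nu$. Our lower bound on Markov abstractions needs only the weaker requirement $\Delta^b\le\varepsilon$.

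## 4 Proposed state abstractions for policy evaluation

Section 4.1 gives a sufficient condition for a small defect. Section 4.2 shows that a single objective enforces it.

### 4.1 Bounded features control the Markov defect

**Definition 2 ($k$-feature gain).** For an integer $k\ge2$, let
$$\Gamma_k(\phi)=\max_{h:\mathcal S\to\{1,\dots,k\}}I\big(h(S_t);Y_t\,\big|\,X_t,A_t\big).$$

For $k=|\mathcal S|$ this is $I(S_t;Y_t|X_t,A_t)$, which vanishes exactly for bisimulations. A much smaller $k$ is enough for the Markov property.

**Theorem 1 (From bounded features to all histories).** Under Assumption 2, every abstraction $\phi$ and every policy $\nu$ satisfy
$$\Delta^b(\phi)\le2\,\Gamma_{C+1}(\phi),\qquad \Delta^\nu(\phi)\le4\kappa_\nu|\mathcal A|\,\Gamma_{C^2+1}(\phi).$$

The proof uses the time-reversed process. Draw $C$ histories at random, and let each state accept or reject each of them by rejection sampling. The first accepted history is a sample of the past given the present state. It is therefore as informative about the future as the true past. Yet it is identified by an index with only $C+1$ values. The backward condition preserves the whole conditional law of the past, whereas this argument needs only one sample from it.

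### 4.2 Abstraction by penalized information

For a tolerance $\varepsilon>0$, define
$$\mathcal I(\phi)=I(X_t;A_t,R_t,X_{t+1}),\qquad \mathcal L(\phi)=\mathcal I(\phi)-\lambda\log|\phi|,\qquad\lambda=\frac{\varepsilon}{5\log C}.$$

**Theorem 2 (Small Markov abstractions always exist).** Under Assumption 2, let $\phi$ maximize $\mathcal L$ over all $\pi$-irrelevant abstractions.

- **Size.** $|\phi|\le|\phi_\pi|\exp(15\log^2C/\varepsilon)$.
- **Markov property.** $\Delta^b(\phi)\le\varepsilon$, and $\Delta^\nu(\phi)\le2\kappa_\nu|\mathcal A|\varepsilon$ for every policy $\nu$.
- **Evaluation.** Let $\nu$ be any stationary Markov policy that sees the state only through $\phi$, such as $\pi$. Then
$$|J(\nu)-J_\phi(\nu)|\le\frac{\sqrt{\kappa_\nu|\mathcal A|\varepsilon}}{(1-\gamma)^2}.$$
The law of its first $n$ abstract transitions has relative entropy at most $2n\kappa_\nu|\mathcal A|\varepsilon$ with respect to their law in $\mathcal M_\phi$.
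- **Control.** An optimal stationary policy of $\mathcal M_\phi$, run in the ground MDP, has value within $2C\sqrt{|\mathcal A|\varepsilon}/(1-\gamma)^2$ of the best ground policy.

Without Assumption 2, let $B=I(S_t,A_t;S_{t+1})$. Then any $\pi$-irrelevant maximizer of $\mathcal I(\phi)-\varepsilon H(X_t)/(3B+3)$ is $\varepsilon$-Markov and satisfies
$$H(X_t)\le H(\phi_\pi(S_t))+3(B+1)\big(B+\log(2|\mathcal A|)\big)/\varepsilon .$$

We note three implications.

1. The size bound is free of $|\mathcal S|$ and $\gamma$, and no latent or factored structure is assumed.
2. The defect is controlled by the *slope* of the information against $\log|\phi|$. Refinement can stop once bounded splits gain little, even if much information is still missing.
3. The last statement applies to every finite MDP. If $\mathcal T$ has rank $d$, then $B\le\log d$, because some $d$ rows express all other rows with coefficients in $[-1,1]$.

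The objective depends only on a table of abstract transition counts, so it is easy to estimate. Let $\Phi$ be a finite class of $\pi$-irrelevant abstractions, each with at most $m$ states. The estimator has two steps.

1. Choose $\hat\phi\in\Phi$ to maximize $\mathcal L$, with the law of $(X_t,A_t,R_t,X_{t+1})$ replaced by the empirical law of the $NT$ tuples.
2. Let $\hat J$ be the value of $\pi$ in the empirical abstract MDP of $\hat\phi$, built from the same data. Its initial law is the pooled empirical law of $X_t$, and its kernel is arbitrary at unvisited pairs.

Let $\xi(\phi)=\max_\psi\mathcal L(\psi)-\mathcal L(\phi)$, where $\psi$ ranges over all $\pi$-irrelevant abstractions.

**Theorem 3 (OPE with a learned abstraction).** Under Assumption 2, fix $\delta\in(0,1)$ and put
$$d=2|\mathcal A|m^2,\qquad\eta=\sqrt{\frac dN}+\sqrt{\frac{2\log(|\Phi|/\delta)}N},\qquad \varepsilon_N=\varepsilon+2\min_{\phi\in\Phi}\xi(\phi)+12\eta\log\frac d\eta .$$
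If $\eta\le1/2$, then with probability at least $1-\delta$, the abstraction $\hat\phi$ is $\varepsilon_N$-Markov and
$$|\hat J-J(\pi)|\le\frac{\sqrt{\kappa_\pi|\mathcal A|\varepsilon_N}+2\kappa_\pi\eta}{(1-\gamma)^2}.$$

The term $\min_\Phi\xi$ is an ordinary approximation error, which can only fall as $\Phi$ grows. The class need not contain any forward or backward abstraction.

## 5 Limits of state abstraction

Section 5.1 shows that the size in Theorem 2 is optimal. Section 5.2 compares it with the iterative procedure.

### 5.1 Arbitrary Markov abstractions

**Theorem 4 (Optimality of the size).** There is an absolute constant $c>0$ with the following property. For every integer $C\ge6$ and every $0<\varepsilon\le1/120$, there are a two-action MDP satisfying Assumptions 1–2 and a target policy with $|\phi_\pi|\le C^2/\varepsilon$, such that every $\pi$-irrelevant $\varepsilon$-Markov abstraction satisfies
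$$\log|\phi|\ \ge\ H(X_t)\ \ge\ c\,\log^2C/\varepsilon .$$

Hence, for $C\ge6$ and $\varepsilon$ below an absolute constant, the smallest attainable ratio $|\phi|/|\phi_\pi|$ is $\exp(\Theta(\log^2C/\varepsilon))$ in the worst case.

### 5.2 Iterative state abstraction

Consider a chain $\phi_0,\phi_1,\dots,\phi_K$ in which $\phi_0$ is the identity and each $\phi_k$ is a function of $\phi_{k-1}$. Extend the stationary data process to all integer times. For step $k$, write $X_t=\phi_{k-1}(S_t)$ and $Z_t=\phi_k(S_t)$, and define
$$\ell_k^{\rm F}=I(X_t;R_t,Z_{t+1}|Z_t,A_t),$$
$$\ell_k^{\rm B}=I(X_{t+1};Z_t,A_t|Z_{t+1})+I(A_t;X_{\le t}|Z_{\le t},A_{<t}).$$
These losses measure the violation of the type-I and type-II conditions of Hao et al. (2024). The last term corresponds to their condition on history-dependent behavior policies.

**Definition 3 ($\varepsilon$-deep abstraction).** An abstraction is $\varepsilon$-deep if it is $\pi$-irrelevant and is the endpoint $\phi_K$ of a chain with $\sum_k\min(\ell_k^{\rm F},\ell_k^{\rm B})\le\varepsilon$.

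The depth, the order of the two types and the intermediate abstractions are all unrestricted. The budget has to be on the total loss: when all states have small mass, any abstraction can be reached by merging one state at a time, with a tiny loss at each step. The total loss is also what certifies the abstract transitions.

**Lemma 1 (Accumulation of losses).** If $\phi$ is $\varepsilon$-deep and $X_t=\phi(S_t)$, then $I(X_{t+1};X_{<t},A_{<t}|X_t,A_t)\le\varepsilon$.

Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$ and $\log^*m=\min\{k:\mathrm{tow}(k)\ge m\}$.

**Theorem 5 (Deep abstractions need a tower of states).** There are absolute constants $c,\varepsilon_0>0$ such that the following hold for every integer $C\ge2$ and every $0<\varepsilon\le\varepsilon_0$.

- **Lower bound.** There are a two-action MDP satisfying Assumptions 1–2 and a target policy such that every $\varepsilon$-deep abstraction, of any depth, has
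$$\log^*|\phi|\ge c\log C/\varepsilon .$$
In this MDP, $\phi_\pi$ is itself $\varepsilon$-Markov and has at most $C^2/\varepsilon$ states.
- **Upper bound.** Under Assumptions 1–2 there is always an $\varepsilon$-deep abstraction of depth one with $\log^*|\phi|\le\log^*|\phi_\pi|+c^{-1}\log C/\varepsilon$.

This has three consequences.

1. No choice of the number of iterations approaches the optimal compression. In the worst case, unlimited depth improves the height of the tower by at most a constant factor over one step.
2. The gap is present at constant tolerance. At $\varepsilon=\varepsilon_0$, it is $C^{O(\log C)}$ against a tower of height $\Omega(\log C)$.
3. The lower bound covers classical approximate bisimulation. For $C=2$ our transition densities lie in $[1/2,3/2]$, so relative entropy is at most twice the $L_1$ distance. A $\pi$-irrelevant bisimulation with $L_1$ error $\varepsilon/2$ therefore needs a tower of height $\Omega(1/\varepsilon)$.

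## 6 Conclusion

Every MDP with bounded coverage has an approximately Markov abstraction whose size does not depend on the number of ground states. One penalized objective attains the optimal worst-case exponent. Forward and backward irrelevance, even when alternated without limit, can cost a tower of exponentials.

The results have several limitations. The bounds are worst-case, and Theorem 5 does not rule out benefits of iteration on structured problems. The coefficient $C$ is large for nearly deterministic dynamics, and our objective may keep features that are predictable but irrelevant to the reward. We do not give an efficient algorithm for maximizing it, and we do not claim that the dependence on $N$ in Theorem 3 is optimal. Finally, the lower bounds use target policies with up to $C^2/\varepsilon$ distinct action distributions, and their constants are not optimized.

## References

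- Abel, D., Hershkowitz, D. E. and Littman, M. L. (2016). Near optimal behavior via approximate state abstraction. *ICML*.
- Allen, C., Parikh, N., Gottesman, O. and Konidaris, G. (2021). Learning Markov state abstractions for deep reinforcement learning. *NeurIPS*.
- Amortila, P., Huang, A., Krishnamurthy, A. and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Andersen, J. B. and Zhao, Q. (2025). A graphical approach to state variable selection in off-policy learning. arXiv:2501.00854.
- Chaudhari, S., Deshpande, A., da Silva, B. C. and Thomas, P. S. (2024). Abstract reward processes: leveraging state abstraction for consistent off-policy evaluation. arXiv:2410.02172.
- Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Dean, T., Givan, R. and Leach, S. (1997). Model reduction techniques for computing approximately optimal solutions for Markov decision processes. *UAI*.
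- Deng, K., Mehta, P. G. and Meyn, S. P. (2011). Optimal Kullback–Leibler aggregation via spectral theory of Markov chains. *IEEE Trans. Automat. Control*.
- Dwork, C., Lee, D., Lin, H. and Tankala, P. (2023). From pseudorandomness to multi-group fairness and back. arXiv:2301.08837.
- Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*.
- Garbe, F. and Hladký, J. (2024). A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023.
- Givan, R., Dean, T. and Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*.
- Gowers, W. T. (1997). Lower bounds of tower type for Szemerédi's uniformity lemma. *Geom. Funct. Anal.*
- Hao, M., Su, P., Hu, L., Szabó, Z., Zhao, Q. and Shi, C. (2024). Off-policy evaluation with deeply-abstracted states. arXiv:2406.19531.
- Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory*.
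- Hutter, M. (2016). Extreme state aggregation beyond Markov decision processes. *Theoret. Comput. Sci.*
- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
- Kemeny, J. G. and Snell, J. L. (1960). *Finite Markov Chains*. Van Nostrand.
- Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*.
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory*.
- Li, L., Walsh, T. J. and Littman, M. L. (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.
- Munos, R. (2003). Error bounds for approximate policy iteration. *ICML*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
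- Pavse, B. S. and Hanna, J. P. (2023). Scaling marginalized importance sampling to high-dimensional state-spaces via state abstraction. *AAAI*.
- Rakelly, K., Gupta, A., Florensa, C. and Levine, S. (2021). Which mutual-information representation learning objectives are sufficient for control? arXiv:2106.07278.
- Strouse, D. J. and Schwab, D. J. (2017). The deterministic information bottleneck. *Neural Computation*.
- Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

## Appendix A: Technical proofs

**Notations.** We write $[n]=\{1,\dots,n\}$, and drop the time index when stationarity allows. Symbols introduced inside a proof are local to it.

**Auxiliary lemma.** The following bound turns a Markov defect into a value error.

**Lemma A.1.** Let $\mathcal T'$ be any abstract kernel, and let $V$ be a function of the abstract state with values in $[0,(1-\gamma)^{-1}]$. Put
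$$Q(x,a)=\sum_{r,x'}\mathcal T'(r,x'|x,a)\{r+\gamma V(x')\},\qquad \tau=\mathbb E\,\mathrm{TV}\big(\mathcal T_\phi(\cdot|X,A),\mathcal T'(\cdot|X,A)\big).$$
Then every policy $\nu$ satisfies
$$\Big|J(\nu)-\mathbb EV(X_1)-\sum_{t\ge1}\gamma^{t-1}\mathbb E^\nu[Q(X_t,A_t)-V(X_t)]\Big|\le\frac{\sqrt{\Delta^\nu(\phi)/2}+\kappa_\nu\tau}{(1-\gamma)^2}.$$

*Proof.* By telescoping, the expression inside the absolute value equals
$$\sum_t\gamma^{t-1}\mathbb E^\nu[R_t+\gamma V(X_{t+1})-Q(X_t,A_t)].$$
The quantity $r+\gamma V(x')$ lies in $[0,(1-\gamma)^{-1}]$. So the $t$-th expectation is bounded in absolute value by
$$(1-\gamma)^{-1}\,\mathbb E^\nu\,\mathrm{TV}\big(\mathbb P^\nu(Y_t\in\cdot|G_t,X_t,A_t),\,\mathcal T'(\cdot|X_t,A_t)\big).$$
Insert $\mathcal T_\phi$ by the triangle inequality. Pinsker's and Jensen's inequalities bound the first expected distance by $\sqrt{\Delta^\nu(\phi)/2}$. A change of measure bounds the second by $\kappa_\nu\tau$. Summing over $t$ proves the lemma. ∎

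### A.1 Proof of Theorem 1

**Step 1: a convex functional.** For $u:\mathcal S\to[0,\infty)$ and $a\in\mathcal A$, define
$$v_{x,a}(y)=\sum_{s:\phi(s)=x}p(s,a)\,u(s)\,\mathbb P(Y=y|S=s,A=a),$$
$$\Lambda_a(u)=\sum_x\|v_{x,a}\|_1\,\mathrm{KL}\Big(\frac{v_{x,a}}{\|v_{x,a}\|_1}\,\Big\|\,\mathcal T_\phi(\cdot|x,a)\Big),$$
where a term with $v_{x,a}=0$ is zero. The functional $\Lambda_a$ is finite, nonnegative and positively homogeneous. It is convex, because each term is the perspective of a convex function composed with a linear map.

For $h:\mathcal S\to[k]$ we have
$$I(h(S);Y|X,A)=\sum_a\sum_{j\le k}\Lambda_a(\mathbf 1\{h=j\}).$$
Suppose $u_1,\dots,u_M\ge0$ satisfy $\sum_ju_j\le1$. Choose $h$ at random, with $h(s)=j$ with probability $u_j(s)$ and $h(s)=M+1$ otherwise. Jensen's inequality and nonnegativity give
$$\sum_a\sum_{j\le M}\Lambda_a(u_j)\le\Gamma_{M+1}(\phi).\tag{A.1}$$

**Step 2: rejection sampling.** Let $M$ be a positive integer, and let $f:\mathcal S\to[0,M]$ be a random function with $\mathbb Ef(s)=1$ for every $s$. We claim that
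$$\sum_a\mathbb E\Lambda_a(f)\le2\,\Gamma_{M+1}(\phi).\tag{A.2}$$
Take independent copies $f_1,\dots,f_M$ and set
$$u_j=\frac{f_j}M\prod_{i<j}\Big(1-\frac{f_i}M\Big).$$
Then $\sum_ju_j\le1$ and $\mathbb E[u_j|f_j]=M^{-1}(1-1/M)^{j-1}f_j$. By (A.1), conditional Jensen and homogeneity,
$$\Gamma_{M+1}(\phi)\ge\sum_a\sum_j\mathbb E\Lambda_a(u_j)\ge\{1-(1-1/M)^M\}\sum_a\mathbb E\Lambda_a(f).$$
The factor in braces exceeds $1/2$, which proves (A.2).

**Step 3: histories as reweightings.** Fix $\nu$ and $t$, and let
$$f_{g,a}(s)=\frac{\mathbb P^\nu(S_t=s,A_t=a|G_t=g)}{p(s,a)}.$$
The outcome $Y_t$ depends on the past only through $(S_t,A_t)$. Hence the $t$-th term in Definition 1 equals $\sum_a\mathbb E^\nu\Lambda_a(f_{G_t,a})$. The law of $S_t$ given $G_t$ is either $\mu$ or a mixture of rows of $\mathcal T$, so it is at most $C\mu$.

For $\nu=b$, we have $f_{g,a}(s)=\mathbb P(S_t=s|G_t=g)/\mu(s)$. This does not depend on $a$, is at most $C$, and has mean one over $G_t$. Then (A.2) with $M=C$ gives the first bound.

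For general $\nu$, fix $a$. We have $f_{g,a}\le C^2$ and $\bar f:=\mathbb E^\nu f_{G_t,a}\le\kappa_\nu$. Put $\alpha=1/(2\kappa_\nu)\le1/2$. Let $f$ equal $f_{G_t,a}$ with probability $\alpha$, and equal $(1-\alpha\bar f)/(1-\alpha)$ otherwise. The latter function takes values in $[0,2]$. Thus $0\le f\le C^2$ and $\mathbb Ef=1$. By (A.2) and nonnegativity,
$$\alpha\,\mathbb E^\nu\Lambda_a(f_{G_t,a})\le2\,\Gamma_{C^2+1}(\phi).$$
Summing over $a$ gives the second bound. ∎

### A.2 Proof of Theorem 2

We use two inequalities. For any feature $h$, the refinement $(\phi,h)$ satisfies
$$\mathcal I((\phi,h))\ge I(X,h(S);A,Y)\ge\mathcal I(\phi)+I(h(S);Y|X,A).\tag{A.3}$$
By data processing and the chain rule,
$$0\le\mathcal I(\phi)\le H(A_t,R_t)+I(S_t,A_t,R_t;S_{t+1})\le\log(2|\mathcal A|)+B.\tag{A.4}$$
Under Assumption 2, $|\mathcal A|\le C$ and $B\le\log C$, so $\mathcal I(\phi)\le3\log C$.

**Size.** The inequality $\mathcal L(\phi)\ge\mathcal L(\phi_\pi)$ gives $\lambda\log(|\phi|/|\phi_\pi|)\le3\log C$, which is the claim.

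**Markov property.** Let $\phi$ be any $\pi$-irrelevant abstraction. If $h$ has $k$ values, then $(\phi,h)$ is $\pi$-irrelevant and has at most $k|\phi|$ states. So (A.3) gives $\Gamma_k(\phi)\le\lambda\log k+\xi(\phi)$. Since $\log(C^2+1)\le\frac52\log C$, Theorem 1 yields
$$\Delta^b(\phi)\le\varepsilon+2\xi(\phi),\qquad\Delta^\nu(\phi)\le2\kappa_\nu|\mathcal A|\{\varepsilon+2\xi(\phi)\}.\tag{A.5}$$
A maximizer has $\xi(\phi)=0$.

**Evaluation.** Apply Lemma A.1 with $\mathcal T'=\mathcal T_\phi$, and with $V$ the value function of $\nu$ in $\mathcal M_\phi$. Every term of the sum vanishes and $\mathbb EV(X_1)=J_\phi(\nu)$, which gives the value bound. The two trajectory laws have the same initial law and the same action kernels. By the chain rule, their relative entropy over $n$ transitions is at most $n\Delta^\nu(\phi)$.

**Control.** Now let $V$ be the optimal value function of $\mathcal M_\phi$. The sum in Lemma A.1 is nonpositive for every policy, and it is zero for an optimal stationary policy of $\mathcal M_\phi$. Apply the lemma to that policy and to an optimal ground policy, and use $\kappa_\nu\le C^2$.

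**Without coverage.** Put $\lambda'=\varepsilon/(3B+3)$. Comparison with $\phi_\pi$, together with (A.4), gives the entropy bound. By (A.3), the maximizer satisfies
$$I(h(S);Y|X,A)\le\lambda'H(h(S))\quad\text{for every }h.\tag{A.6}$$

The term $t=1$ in $\Delta^b$ is zero. For $t\ge2$, let $U=(S_{t-1},A_{t-1})$, so that $I(U;S_t)=B$. Given $U$, the history $G_t$ is independent of $(S_t,A_t,Y_t)$. Therefore $I(G_t;Y_t|X_t,A_t)\le I(U;Y_t|X_t,A_t)$.

The strong functional representation lemma (Li and El Gamal, 2018, Theorem 1) provides a variable $Z$ independent of $S_t$ and a function $\tilde U=g(S_t,Z)$ with two properties. First, $(S_t,\tilde U)$ has the law of $(S_t,U)$. Second, measured in bits,
$$H(\tilde U|Z)\le I(U;S_t)+\log_2(I(U;S_t)+1)+4.$$
In nats this is at most $3B+3$.

Take $Z$ independent of the whole process. Both $U$ and $\tilde U$ are independent of $(A_t,Y_t)$ given $S_t$, so
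$$I(U;Y_t|X_t,A_t)=I(\tilde U;Y_t|X_t,A_t)\le I(\tilde U;Y_t|X_t,A_t,Z)\le\lambda'H(\tilde U|Z)\le\varepsilon .$$
The first inequality uses the independence of $Z$. The second applies (A.6) to each $h=g(\cdot,z)$. ∎

### A.3 Proof of Theorem 3

Let $P_\phi$ and $\hat P_\phi$ be the true and empirical laws of $(X,A,Y)$. They live on at most $d$ points. The frequency of a point $z$ within one trajectory lies in $[0,1]$ and has mean $P_\phi(z)$, so its variance is at most $P_\phi(z)$. Hence $\mathbb E\|\hat P_\phi-P_\phi\|_1\le\sqrt{d/N}$.

Replacing one trajectory changes this norm by at most $2/N$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$,
$$\|\hat P_\phi-P_\phi\|_1\le\eta\quad\text{for all }\phi\in\Phi .$$
We work on this event.

Two laws on at most $d$ points, at $L_1$ distance at most $\eta\le1/2$, have entropies within $\eta\log(d/\eta)$ of each other (Cover and Thomas, 2006, Theorem 17.3.3). Since $\mathcal I$ is a signed sum of three entropies,
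$$\xi(\hat\phi)\le\min_{\phi\in\Phi}\xi(\phi)+6\eta\log(d/\eta).$$
By (A.5), $\Delta^b(\hat\phi)\le\varepsilon_N$ and $\Delta^\pi(\hat\phi)\le2\kappa_\pi|\mathcal A|\varepsilon_N$.

Apply Lemma A.1 with $\nu=\pi$, with $\mathcal T'$ the empirical kernel, and with $V$ the value function of $\pi$ under $\mathcal T'$. The sum vanishes. By the triangle inequality, $2\tau$ is at most the $L_1$ error of the joint law plus that of its $(X,A)$-marginal. So $\tau\le\eta$. Finally,
$$|\hat J-\mathbb EV(X_1)|\le\frac{\eta}{1-\gamma}\le\frac{\kappa_\pi\eta}{(1-\gamma)^2}.$$
Adding the two bounds completes the proof. ∎

### A.4 Proof of Theorem 4

Both lower bounds use the same conventions. The actions are $\{0,1\}$, the behavior policy is uniform, $R_t=A_t$, and transitions ignore the action. We specify a *label* for each state and give $\pi(1|s)$ a different value on each label. Then $\phi_\pi$ is the label partition.

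**Construction.** Put $n=\lfloor\log_2(C/3)\rfloor\ge1$ and $q=\lfloor1/(120\varepsilon)\rfloor\ge1$. All vectors below are in $\mathbb F_2^n$. The chain cycles through three phases.

1. A state of phase 1 is $(i,u,y)$ with $i\in[q]$ and $u\ne0$. It moves to a uniformly random tuple $M=(M_1,\dots,M_q)$ of $n\times n$ matrices over $\mathbb F_2$, conditioned on $M_iu=y$.
2. A state of phase 2 is such a tuple $M$. It moves to $(j,v,M_j^\top v)$, where $j\in[q]$ and $v\neq0$ are uniform and independent.
3. A state of phase 3 is $(j,v,z)$ with $v\ne0$. It moves to a uniform state of phase 1.

The law $\mu$ that gives each phase mass $1/3$ and is uniform within phases is stationary. Also $\mathcal T\le3\cdot2^n\mu\le C\mu$. Each state of phases 1 and 3 has its own label, and all states of phase 2 share one further label. Thus $|\phi_\pi|\le3q4^n\le C^2/\varepsilon$.

**Uncertainty about a matrix creates a defect.** Let $\phi$ be $\pi$-irrelevant and $\varepsilon$-Markov. Condition throughout on $S_2=M$ being in phase 2, and write $X=\phi(M)$. This event has probability $1/3$, and on it the neighboring states are fully observed. So
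$$I(S_1;S_3|X)\le3\varepsilon .$$
The variables $(i,u)$, $(j,v)$ and $M$ are independent and uniform. Let $M'$ be a conditionally independent copy of $M$ given $X$, and let $p_i(x)=\mathbb P(M_i\ne M_i'|X=x)$.

Fix $X=x$. Compare the joint law of $(S_1,S_3)$ with the product of its marginals. The product is obtained by generating $S_3$ from $M'$. Under both laws $(i,j)$ is uniform.

Given $i=j$, the identity $v^\top y=z^\top u$ always holds under the joint law. Under the product law it fails exactly when $v^\top(M_i-M_i')u=1$. For a nonzero matrix $D$ we have $\mathbb P(Du\ne0)\ge1/2$, and then $v^\top Du=1$ with probability at least $1/2$. So the identity fails with probability at least $p_i(x)/4$.

By data processing, the relative entropy given $i=j$ is at least $-\log(1-p_i(x)/4)\ge p_i(x)/4$. With $\bar p=q^{-1}\sum_i\mathbb Ep_i(X)$, the chain rule gives
$$3\varepsilon\ge I(S_1;S_3|X)\ge\frac{\bar p}{4q},\qquad\text{hence}\qquad\bar p\le\frac1{10}.$$

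**Counting.** Apply Fano's inequality with the estimate $M_i'$, and average over $i$ using concavity. The binary entropy of $1/10$ is below $\frac12\log2$, so
$$\frac1q\sum_iH(M_i|X)\le\Big(\frac12+\frac{n^2}{10}\Big)\log2 .$$
Therefore
$$H(X)\ge H(M)-\sum_iH(M_i|X)\ge q\Big(\frac{9n^2}{10}-\frac12\Big)\log2\ge\frac{qn^2}4 .$$
Removing the conditioning on the phase gives $H(X_t)\ge qn^2/12\ge c\log^2C/\varepsilon$. ∎

### A.5 Proof of Lemma 1

For an abstract process $X$, let $D(X)=I(X_1;X_{<0},A_{<0}|X_0,A_0)$. The ground process has $D=0$. It suffices to show that a step from $X$ to $Z$ raises $D$ by at most each of its two losses.

**Forward loss.** By data processing and the chain rule,
$$D(Z)\le I(Z_1;X_0|Z_0,A_0)+I(Z_1;X_{<0},A_{<0}|X_0,A_0)\le\ell^{\rm F}+D(X).$$

**Backward loss.** The entropy rate of $(X_t,A_t)$ is the same in both directions of time:
$$H(X_1|X_{\le0},A_{\le0})+H(A_0|X_{\le0},A_{<0})=H(X_0,A_0|X_{\ge1},A_{\ge1}).$$
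Stationarity also gives $H(X_1|X_0,A_0)=H(X_0,A_0|X_1)-H(A_0|X_0)$. Combining the two,
$$D(X)=I(X_0,A_0;X_{\ge1},A_{\ge1}|X_1)-H(A_0|X_0)+H(A_0|X_{\le0},A_{<0}).$$
The same identity holds for $Z$, and we compare term by term. For the first term,
$$I(Z_0,A_0;Z_{\ge1},A_{\ge1}|Z_1)\le I(Z_0,A_0;X_1|Z_1)+I(X_0,A_0;X_{\ge1},A_{\ge1}|X_1).$$
The second term does not increase, since $H(A_0|Z_0)\ge H(A_0|X_0)$. The third increases by $I(A_0;X_{\le0}|Z_{\le0},A_{<0})$. Hence $D(Z)\le D(X)+\ell^{\rm B}$. ∎

### A.6 Proof of Theorem 5

#### A.6.1 Lower bound

We use the conventions of Section A.4. Let $\delta=2^{-20}$ and $r=\lfloor\log C/\log(3/2)\rfloor\ge1$. Let $n$ be the largest odd integer with $n^2\varepsilon\le2^{-31}$. For small $\varepsilon_0$, we have $n\ge3$ and $n=\Theta(\varepsilon^{-1/2})$.

**Step 1: a walk and a tower of codes.** Since $n$ is odd, the complete graph on $[n]$ has an Eulerian circuit. Traverse it $r$ times to obtain a walk $g_1,\dots,g_{L+1}$ with
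$$L=rn(n-1)/2=\Theta(\log C/\varepsilon).$$
Step $\ell$ uses the edge $\{g_\ell,g_{\ell+1}\}$. Each edge is used once in each of the $r$ laps, and consecutive steps use different edges.

Let $V_1=\{\pm1,\dots,\pm64\}$. Given $V_\ell$, call $w:V_\ell\to\{\pm1\}$ *odd* if $w(-u)=-w(u)$ for all $u$. Let $V_{\ell+1}$ be a maximal set of odd functions that is closed under negation and in which any two members differ on at least a quarter of $V_\ell$.

By maximality, every odd function differs from some member on less than a quarter of $V_\ell$. By Hoeffding's inequality, a uniformly random odd function is this close to a fixed member with probability at most $e^{-|V_\ell|/16}$. Hence $|V_{\ell+1}|\ge e^{|V_\ell|/16}$.

The numbers $a_\ell=|V_\ell|/32$ therefore satisfy $a_1=4$ and $a_{\ell+1}\ge e^{2a_\ell}/32\ge2^{a_\ell}$. It follows that
$$|V_{L+1}|\ge32\,\mathrm{tow}(L+1).\tag{A.7}$$

**Step 2: the chain.** A state is $s=(g,\sigma,v)$, with *group* $g\in[n]$, signs $\sigma\in\{\pm1\}^r$ and coordinates $v\in V_1\times\dots\times V_{L+1}$. Let $\mu$ be uniform. The label is $(g,\sigma,v_1)$. Since $2^r\le C^2$, we have $|\phi_\pi|=128\,n2^r\le C^2/\varepsilon$.

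For $g\ne g'$ and $j\in[r]$, let $\ell$ be the step of lap $j$ that uses $\{g,g'\}$, and put
$$\chi_j(s,s')=\begin{cases}v_{\ell+1}(v'_\ell)&\text{if }(g,g')=(g_{\ell+1},g_\ell),\\ v'_{\ell+1}(v_\ell)&\text{if }(g,g')=(g_\ell,g_{\ell+1}).\end{cases}$$
For $g=g'$ put $\chi_j=0$. Define
$$\mathcal T(s'|s,a)=\mu(s')\prod_{j=1}^r\Big(1+\tfrac12\sigma_j\sigma_j'\chi_j(s,s')\Big).\tag{A.8}$$
In words, $(g',v')$ is drawn uniformly, and then the signs $\sigma_j'$ are drawn independently with means $\frac12\sigma_j\chi_j$. The product is symmetric in $(s,s')$ and at most $(3/2)^r\le C$. So the chain is reversible and Assumptions 1–2 hold.

**Step 3: depth does not help.** Let $\phi=\phi_K$ be $\varepsilon$-deep, and write $Z^k_t=\phi_k(S_t)$. Actions and rewards are independent of the states. Thus
$$\ell_k^{\rm F}=I(Z_t^{k-1};Z^k_{t+1}|Z^k_t),\qquad \ell_k^{\rm B}=I(Z_{t+1}^{k-1};Z^k_t|Z^k_{t+1}),$$
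and these are equal by reversibility. With $X_t=\phi(S_t)$, the chain rule and data processing give
$$I(S_t;X_{t+1}|X_t)=\sum_kI(Z_t^{k-1};X_{t+1}|Z_t^k)\le\sum_k\ell_k^{\rm F}\le\varepsilon .$$

Let $P_s$ be the law of $X_{t+1}$ given $S_t=s$. Define $d_{\rm H}^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$, and recall that $\mathrm{TV}^2\le d_{\rm H}^2\le\mathrm{KL}$. Let $S\sim\mu$, and let $\tilde S$ be a conditionally independent copy given $\phi(S)$. The triangle inequality for $d_{\rm H}$, through the law of $X_{t+1}$ given $X_t=\phi(S)$, gives
$$\mathbb E\,d_{\rm H}^2(P_S,P_{\tilde S})\le4\varepsilon.\tag{A.9}$$

**Step 4: each level forces the next.** We prove by induction that for each $\ell\le L+1$ there is a decoder $d_\ell$, with values in $V_\ell$, such that
$$\mathbb P\big(d_\ell(\phi(S))\ne v_\ell\,\big|\,g=g_\ell\big)\le\delta.\tag{A.10}$$
This holds for $\ell=1$, because $v_1$ is part of the label. Assume it holds for some $\ell\le L$. Let $j$ be the lap of step $\ell$, and let $E$ be the set of states in group $g_\ell$ on which $d_\ell$ errs.

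For $s$ in group $g_{\ell+1}$, let $Q_s$ be the law of the next state given that its group is $g_\ell$. Call $s$ *good* if $Q_s(E)\le1/32$.

*Most states are good.* On the uniform cube $\{\pm1\}^r$, define
$$\mathsf Tf(\sigma)=\mathbb E_{\sigma'}\Big[f(\sigma')\prod_i\big(1+\tfrac12\sigma_i\sigma_i'\big)\Big].$$
The Bonami–Beckner inequality states that $\|\mathsf Tf\|_2\le\|f\|_{5/4}$ (O'Donnell, 2014, Chapter 9).

Let $E_{v'}=\{\sigma':(g_\ell,\sigma',v')\in E\}$, and let $\beta(v')$ be its uniform measure. For $s=(g_{\ell+1},\sigma,v)$,
$$Q_s(E)=\mathbb E_{v'}\,(\mathsf T\mathbf 1_{E_{v'}})(\sigma_1\chi_1,\dots,\sigma_r\chi_r),$$
where the signs $\chi_i\in\{\pm1\}$ depend only on $(v,v')$. Fix $v$. By Minkowski's inequality, the Bonami–Beckner inequality and Jensen's inequality, the $L_2$ norm of $Q_s(E)$ as a function of $\sigma$ is at most
$$\mathbb E_{v'}\beta(v')^{4/5}\le\delta^{4/5}.$$
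By Markov's inequality, the fraction of group $g_{\ell+1}$ that is not good is at most $2^{10}\delta^{8/5}=\delta/4$.

*Good states with different codewords have different futures.* Let $s,\tilde s$ be good, with $\phi(s)=\phi(\tilde s)$, and suppose their coordinates $w,\tilde w\in V_{\ell+1}$ differ. They share the same $\sigma$. Put $D=(w-\tilde w)/2$, which takes values in $\{0,\pm1\}$.

Under $Q_s$, the statistic $\sigma_j\sigma_j'D(v'_\ell)$ has mean $\frac12\mathbb E_u[w(u)D(u)]$, where $u$ is uniform on $V_\ell$. Its means under $Q_s$ and $Q_{\tilde s}$ therefore differ by $\mathbb E_uD(u)^2\ge1/4$.

Replace $v'_\ell$ by $d_\ell(\phi(s'))$. This changes each mean by at most $2/32$. The new statistic is a function of $\phi(s')$ with values in $[-1,1]$, and its two means differ by at least $1/8$. So the laws of $\phi(s')$ under $Q_s$ and $Q_{\tilde s}$ are at total variation distance at least $1/16$.

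The event $g'=g_\ell$ is determined by $\phi(s')$ and has probability $1/n$ from every state. Hence
$$d_{\rm H}^2(P_s,P_{\tilde s})\ge\frac1{256\,n}.$$

*Closing the induction.* Condition on $S$, and thus $\tilde S$, lying in group $g_{\ell+1}$. This event has probability $1/n$. By (A.9), the conditional probability that both are good and have different codewords is at most $1024\,n^2\varepsilon\le\delta/2$. So their codewords differ with probability at most $\delta/2+2\cdot\delta/4=\delta$.

Let $d_{\ell+1}$ return the most likely codeword in each abstract state. Every probability vector $(\omega_i)$ satisfies $1-\max_i\omega_i\le1-\sum_i\omega_i^2$. Hence this decoder errs with probability at most $\delta$, which proves (A.10) for $\ell+1$.

The coordinate $v_{L+1}$ is uniform, and its decoder takes at most $|\phi|$ values. By (A.7) and (A.10),
$$|\phi|\ge(1-\delta)|V_{L+1}|\ge\mathrm{tow}(L+1).$$

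**Step 5: the labels are nearly Markov.** Now let $X_t$ be the label of $S_t$. Coordinate $i$ of a state is read only when the state is in group $g_i$, and only by steps $i-1$ and $i$. These two steps use different edges. So for fixed $g\neq g'$, the $r$ factors in (A.8) read distinct coordinates of $v'$.

Average (A.8) over $v'_2,\dots,v'_{L+1}$, factor by factor. A term $v'_{\ell+1}(v_\ell)$ has mean zero, because $V_{\ell+1}$ is closed under negation. A term $v_{\ell+1}(v'_\ell)$ with $\ell\ge2$ has mean zero, because $v_{\ell+1}$ is odd. Thus, given $S_t=s$, the density of the next label with respect to the uniform law is
$$1+\tfrac12\,\mathbf 1\{g=g_2,\ g'=g_1\}\,\sigma_1\sigma_1'\,v_2(v_1').$$

If $S_{t-1}$ is in neither group $g_1$ nor group $g_3$, the transition into $S_t$ does not read the coordinate $v_2$ of $S_t$. That coordinate is then uniform given $(S_{t-1},X_t)$, and the displayed density averages to one.

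It follows that $X_{t+1}$ is uniform given $(S_{t-1},X_t)$, unless $S_t$ is in group $g_2$ and $S_{t-1}$ is in group $g_1$ or $g_3$. This exception has probability $2/n^2$. When it occurs, only one bit of $X_{t+1}$ can be biased, and only on an event of probability $1/n$. Bounding mutual information by relative entropy with respect to the uniform law gives
$$\Delta^b(\phi_\pi)\le I(S_{t-1};X_{t+1}|X_t)\le\frac{2\log2}{n^3}=O(\varepsilon^{3/2}).$$
This is at most $\varepsilon$ when $\varepsilon_0$ is small. ∎

#### A.6.2 Upper bound

Start from $\phi=\phi_\pi$. While $I(S;Y|X,A)>\varepsilon$, refine $\phi$ as follows. Put $m=|\phi|$ and $\theta=(\varepsilon/(4m))^2$. Let $h(s)$ list the numbers $\lfloor\mathbb P(Y=y|S=s,A=a)/\theta\rfloor$ over all $a$ and all $2m$ values of $y$.

For each $a$, the law of $Y$ given $S$ and its law given $(X,h(S))$ differ by at most $\theta$ in each coordinate. A change of at most $\theta$ in $z\in[0,1]$ changes $-z\log z$ by at most $\theta\log(1/\theta)\le\sqrt\theta$. Hence
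$$I(S;Y|X,h(S),A)\le2m\sqrt\theta=\varepsilon/2,$$
and so $I(h(S);Y|X,A)>\varepsilon/2$.

Replace $\phi$ by $(\phi,h)$. By (A.3), $\mathcal I$ increases by more than $\varepsilon/2$. Since $\mathcal I\le3\log C$, the procedure stops within $6\log C/\varepsilon$ rounds. The result is $\varepsilon$-deep through a single forward step.

One round turns $m$ states into at most $m(1+16m^2/\varepsilon^2)^{2mC}$ states. This bound is increasing in $m$, and it is at most $2^{15m^3}$ once $m\ge C/\varepsilon$. Starting from $\max(|\phi_\pi|,C/\varepsilon)$, each round therefore adds at most an absolute constant to $\log^*$ of the size. Since $\log^*(C/\varepsilon)=O(\log C/\varepsilon)$, the claim follows. ∎
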